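\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Ranking Timelines under News Utility:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When agents have news utility, a seller's profit depends on the timeline of her mechanism. Duraj (2018) compares three timelines: no delay (A), a delay before the outcome is realized (B), and an additional delay between participation and play (C).

For monopolistic screening of loss aversion he states that A is weakly better than B and B is weakly better than C. We prove the first inequality with one algebraic identity. The second is false: in an environment satisfying all his assumptions, two contracts offered in timeline C earn more than any mechanism in timeline A or B. The reverse inequality between B and C also fails in general.

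For unit auctions with symmetric bidders, regular value distributions and bounded loss aversion in the good dimension, he states that A dominates B and that A and C have no uniform ranking. We prove this theorem in full, without solving for optimal auctions in timelines B or C and without numerical computation.
\end{abstract}

\section{Introduction}

An agent facing a mechanism first decides whether to take part, then chooses what to play, and finally learns the outcome. If she derives utility from changes in her beliefs and is loss averse, delays between these stages affect what she is willing to pay. Duraj \cite{D} asks which delays a seller should choose. In timeline A there are none. In timeline B the outcome is delayed. In timeline C both the play and the outcome are delayed.

His answer consists of two theorems. Theorem 1 of \cite{D} concerns a monopolist who screens a buyer by her loss aversion. It asserts that optimal profits satisfy $\Pi^A\ge\Pi^B\ge\Pi^C$. Theorem 2 of \cite{D} concerns symmetric auctions. It asserts that A dominates B in revenue, while A and C cannot be ranked uniformly. The arguments in \cite{D} first analyze the optimal mechanism of each timeline. They use envelope representations, an existence proof in a Sobolev space, a characterization of optimal auctions from an online appendix, and numerical optimization.

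We work under the same assumptions and compare A with B directly. An arbitrary mechanism for timeline B is converted into one for timeline A in which the agents rank their options as before and pay weakly more. In the screening model it suffices to replace each price by a weighted average of that price and the expected value of the good. In the auction model we scale down the allocation and charge a certainty equivalent. Each argument takes a few lines and involves no optimization.

Two examples that can be checked by hand then complete the proof of the auction theorem. \emph{The screening theorem cannot be proved as stated, because $\Pi^B\ge\Pi^C$ is false.} So is its consequence that timeline A is always optimal for screening. We prove the best possible replacement: $\Pi^A\ge\Pi^B$ is the only comparison between two of the three profits that holds throughout the model.

The next two subsections describe the preferences and earlier work. Section \ref{sec:screen} treats screening and Section \ref{sec:auction} treats auctions. All proofs are in the appendix. They take the model from \cite{D} and rely on none of its results.

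\subsection{Preferences}

An agent faces a lottery over a consumption value $Y\ge0$ and a payment $t$. Before the mechanism is announced she expects both to be zero, and staying out gives her utility zero. She compares new beliefs with old ones percentile by percentile, separately in the good dimension ($j=g$) and the money dimension ($j=m$). Gains have weight $\mu^j>0$ and losses have weight $\mu^j\lambda^j$. Write
\[
\Lambda^j=\mu^j(\lambda^j-1),\qquad D(X)=\E(X-X')^+=\tfrac12\E|X-X'|,
\]
where $X'$ is an independent copy of $X$. If $X\ge0$, then $0\le D(X)\le\E X$.

Utility has three components:
\begin{align*}
I&=\E Y-\E t &&\text{(intrinsic utility)},\\
S&=\mu^g\E Y-\mu^m\E t-\Lambda^m\E t^+ &&\text{(surprise effect)},\\
L&=\Lambda^gD(Y)+\Lambda^mD(t) &&\text{(expected loss from the realization effect)}.
\end{align*}
Here $S$ comes from comparing the lottery with the outside option, and $-L$ from comparing the realized outcome with the lottery. The agent makes her two decisions using the following utilities.
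\begin{center}
\begin{tabular}{c|cc}
Timeline & Participation & Play\\\hline
A & $I+S$ & $I+S$\\
B & $I+S-L$ & $I+S-L$\\
C & $I+S-L$ & $I-L$
\end{tabular}
\end{center}
In timeline C the surprise is over by the time she plays, and she foresees her later choice correctly.

A direct mechanism is \emph{incentive compatible} (IC) if truthful reporting maximizes play utility. It is \emph{individually rational} (IR) if truthful reporting gives non-negative participation utility. We call it \emph{feasible} if both hold. Mechanisms are measurable and have integrable payments.

In timeline C one may also let some types stay out, and impose IC only among the others. Our results hold with or without this possibility. The mechanisms we construct for C are accepted by all types, and our upper bounds for C use only the constraints of participants.

\subsection{Related Literature}

The models and the question come from \cite{D}, which builds on the news utility of K\H{o}szegi and Rabin \cite{KR}. We know of no other proof of its two theorems and of no earlier correction. Our Example 3 is a case of Example 4 in \cite{D} and uses the payment formula given there. We add an exact verification.

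Replacing risky payments by sure ones is an old idea. See Maskin and Riley \cite{MR} for risk-averse bidders, Eisenhuth \cite{E} for loss-averse bidders, and \cite{D} for timeline B. Gershkov, Moldovanu, Strack and Zhang \cite{GMSZ} obtain a related full-insurance result. Scaling down an allocation by a report-dependent factor is familiar from the theory of reduced-form auctions. Our comparison of A and B for auctions combines these two devices. To evaluate examples we use the standard virtual-valuation bound of Mussa and Rosen \cite{MuR} and Myerson \cite{My}.

Screening when entry and later choice follow different preferences is studied by Eliaz and Spiegler \cite{ES} and by Esteban, Miyagawa and Shum \cite{EMS}. Zhang and Zhang \cite{ZZ} give an example of full-surplus extraction from a buyer with news utility. They allow multi-stage randomized mechanisms, which lie outside the three timelines considered here.

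\section{Screening loss aversion}\label{sec:screen}

\subsection{Set Up}

A monopolist with marginal cost $c>0$ offers deterministic contracts $(q,t)$, each consisting of a quantity $q\ge0$ and a price $t\ge0$.\footnote{Prices are non-negative as in \cite{D}. For the compact menus considered there this is harmless. In timelines A and B, deleting all contracts with $t<cq$ cannot lower profit. Our upper bound for timeline C also holds if prices can be negative.} The consumption value is $Y=v(q)\theta$, and the buyer learns $\theta$ only on consumption. The function $v$ satisfies $v(0)=0$, $v'>0$, $v''<0$, $v'(0+)=\infty$, and $v'\ge K/v^{p-1}$ for some $K>0$ and $p>1$. Our examples use $v(q)=\sqrt q$, for which $p=2$ and $K=1/2$ work.

\paragraph{Assumption (S).} The distribution $F$ of $\theta$ has bounded support in $[0,\infty)$ and mean $m>0$. We have $\mu^g=\mu^m=1$ and $\lambda^g=\lambda^m=\lambda$. The buyer privately knows $\lambda$. Its distribution $G$ has a positive, continuously differentiable density on $[1,\bar\lambda]$, where $1<\bar\lambda\le2$.

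\medskip
We write $M=D(\theta)$ and $x=v(q)$.

\subsection{Incentive Compatibility and Individual Rationality}

For type $\lambda$ and contract $(q,t)$, the utilities $I+S$, $I+S-L$ and $I-L$ are respectively
\begin{align*}
U^A_\lambda(q,t)&=2mx-(1+\lambda)t,\\
U^B_\lambda(q,t)&=\bigl(2m-(\lambda-1)M\bigr)x-(1+\lambda)t,\\
U^C_\lambda(q,t)&=\bigl(m-(\lambda-1)M\bigr)x-t.
\end{align*}
Thus $U^\tau_\lambda$ is a positive multiple of $\Gamma^\tau(\lambda)x-t$, where
\[
\Gamma^A(\lambda)=\frac{2m}{1+\lambda},\qquad
\Gamma^B(\lambda)=\frac{2m-(\lambda-1)M}{1+\lambda},\qquad
\Gamma^C(\lambda)=m-(\lambda-1)M.
\]
A mechanism assigns a contract $(q(\lambda),t(\lambda))$ to each type. In timeline $\tau$, IC refers to $U^\tau$. IR refers to $U^A$ in timeline A, and to $U^B$ in timelines B and C. Let $\Pi^\tau$ be the supremum of $\E[t(\lambda)-cq(\lambda)]$ over mechanisms feasible in timeline $\tau$.

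\subsection{Optimal timeline choice}

\begin{theorem}\label{thm:screen}
Consider the screening model under Assumption (S).

1) For every mechanism feasible in timeline B there is one feasible in timeline A with the same quantities and weakly higher prices. Hence $\Pi^A\ge\Pi^B$. If $M>0$, the price is strictly higher for every type $\lambda>1$ with $q(\lambda)>0$.

2) There is an environment with $\Pi^C>\Pi^A$, and there is one with $\Pi^C<\Pi^B$.
\end{theorem}

Part 1) rests on the fact that $\Gamma^A$ is an increasing affine function of $\Gamma^B$. A linear change of prices therefore carries the buyer's whole decision problem from one timeline to the other. Part 2) follows from the next two examples. Together with part 1), they rule out every other uniform inequality between two of the profits.

\paragraph{Example 1 (C is best).} Let $F$ be uniform on $[6,12]$, let $G$ be uniform on $[1,2]$, and let $v(q)=\sqrt q$ and $c=3/4$. In timeline C, offer $9$ units for a price of $17$ and $25$ units for a price of $34$. This earns $51/4$, whereas $\Pi^B\le\Pi^A\le38/3<51/4$.

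\medskip
After the delay the buyer no longer feels the price as a surprise loss. She therefore pays more for the upgrade from $9$ to $25$ units than she would in timeline B. She foresees this and still participates, because the extra payment comes out of her information rent.

This also locates the gap in \cite{D}. The proof there bounds the profit in timeline C by the maximum of $\int(\Gamma^Bv(q)-cq)\,dG$. That bound is valid. However, it is the profit in timeline B of a monopolist who \emph{observes} $\lambda$ and pays no information rents, so it does not imply $\Pi^C\le\Pi^B$.\footnote{In the notation of the program for timeline C in \cite{D}, our menu is the feasible point with $\hat\lambda=2$ and fixed payment $f=-11$. It is thus consistent with the participation subsidy emphasized there.}

\paragraph{Example 2 (C is worst).} Let $v(q)=\sqrt q$, $c=1/4$ and $\bar\lambda=2$. Let $\theta=6/\varepsilon$ with probability $\varepsilon$ and $\theta=0$ otherwise. Let $G$ have a smooth positive density with mass $(1-\varepsilon)/2$ on each of
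\[
J_1=[\tfrac53-\varepsilon,\tfrac53]\qquad\text{and}\qquad J_2=[2-\varepsilon,2].
\]
Then $\Pi^C<\Pi^B$ for all small $\varepsilon>0$.

\medskip
Here the good is so risky that a buyer who no longer enjoys the pleasant surprise of obtaining it will pay little for an upgrade.

\section{Auctions with private intrinsic types}\label{sec:auction}

\subsection{Set Up}

One unit is sold to $N\ge2$ bidders. They share commonly known parameters $\mu^g,\mu^m>0$ and $\lambda^g,\lambda^m>1$. A mechanism maps report profiles to payments $t_i\in\R$ and allocations $q_i\ge0$ with $\sum_iq_i\le1$. Bidder $i$ has consumption value $Y=q_i\theta_i$. The assumptions of \cite{D} are as follows.

\paragraph{Assumption (A).} The types $\theta_i$ are private and i.i.d. Their distribution $F$ has a positive, continuously differentiable density $f$ on $[\underline\theta,\bar\theta]\subset[0,\infty)$.

\paragraph{Assumption (A2).} We have $\Lambda^g\le1$, and $\gamma(\theta)=\theta-(1-F(\theta))/f(\theta)$ is strictly increasing.

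\subsection{Incentive Compatibility and Individual Rationality}

Put
\[
a=1+\mu^g,\qquad k=1+\mu^m\lambda^m,\qquad \varphi(t)=(1+\mu^m)t+\Lambda^mt^+.
\]
The function $\varphi$ is an increasing convex bijection of $\R$. It satisfies $\varphi(t)\ge kt$, with equality for $t\ge0$.

Suppose bidder $i$ reports $r$ and the others are truthful. Taking expectations over the other types, let
\[
Q_i(r)=\E q_i,\qquad D_i(r)=D(q_i),\qquad T_i(r)=\E t_i,\qquad\omega_i(r)=D(t_i).
\]
Her play utility in timeline $\tau$ is $W_i^\tau(r)\theta_i-\Upsilon_i^\tau(r)$, where\footnote{If news utility is computed from final ownership of the good instead of from the probability $q_i$, then $D_i=Q_i(1-Q_i)$. This lies between $D(q_i)$ and $Q_i$, and equals $D(q_i)$ when $q_i\in\{0,1\}$. The proofs cover this reading too.}
\begin{align*}
W_i^A&=aQ_i, & \Upsilon_i^A&=\E\varphi(t_i),\\
W_i^B&=aQ_i-\Lambda^gD_i, & \Upsilon_i^B&=\E\varphi(t_i)+\Lambda^m\omega_i,\\
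W_i^C&=Q_i-\Lambda^gD_i, & \Upsilon_i^C&=T_i+\Lambda^m\omega_i.
\end{align*}
IR requires $W_i^A(\theta_i)\theta_i\ge\Upsilon_i^A(\theta_i)$ in timeline A, and $W_i^B(\theta_i)\theta_i\ge\Upsilon_i^B(\theta_i)$ in timelines B and C. Let $R^\tau$ be the supremum of $\E\sum_it_i$ over mechanisms feasible in timeline $\tau$.

\subsection{Timeline Optimality}

\begin{theorem}\label{thm:auction}
Consider the auction model under Assumptions (A) and (A2).

1) For every mechanism feasible in timeline B there is one feasible in timeline A in which each type of each bidder has the same utility and a weakly higher expected payment. Hence $R^A\ge R^B$.

2) There is an environment with $R^C>R^A$, and there is one with $R^C<R^A$.
\end{theorem}

For part 1), the auctioneer imitates the realization effect. She withholds the good just often enough to reproduce the loss in the good dimension, and she collects the loss in the money dimension as revenue. This proof uses neither symmetry nor the monotonicity of $\gamma$. A remark at the end of the appendix shows that under (A) and (A2) the inequality is in fact strict. Part 2) follows from two examples.

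\paragraph{Example 3 (C beats A).} Let $N=2$, let $F$ be uniform on $[1,2]$, and let $\mu^g=\mu^m=1$, $\lambda^g=6/5$ and $\lambda^m=5/4$. An all-pay auction in timeline C earns $19/15$, whereas $R^A=32/27<19/15$.

\paragraph{Example 4 (A beats C).} Let $N=4$, let $F$ be uniform on $[6,7]$, and let $\mu^g=1$ and $\lambda^g=2$. For any parameters in the money dimension, $R^C\le13/k<66/(5k)=R^A$.

\medskip
In Example 4, directing the good to the highest bidder exposes all bidders to risk. When the outcome is delayed, that risk costs more than the better allocation is worth. The bound on $R^C$ uses only individual rationality.

\section{Conclusions}

In both models, a mechanism that delays only the outcome can be replaced by an immediate one that earns at least as much. A further delay between participation and play can help or hurt the seller. The two models thus give the same qualitative answer, contrary to the contrast drawn in \cite{D}. We have not characterized the environments in which timeline C is optimal.

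\appendix

\section{Auxiliary Results}

The following standard bound is not needed for part 1) of either theorem.

\begin{lemma}\label{lem}
Let $s$ have distribution $H$ with a positive continuous density $h$ on $[s_0,s_1]$. Suppose that $w,y:[s_0,s_1]\to\R$ satisfy
\[
u(s):=w(s)s-y(s)\ge\max\{0,\;w(r)s-y(r)\}\quad\text{for all }r,s.
\]
Then $\E y(s)\le\E\bigl[w(s)\bigl(s-\frac{1-H(s)}{h(s)}\bigr)\bigr]$.
\end{lemma}

\begin{proof}
For $r<s$ the hypothesis gives $w(r)(s-r)\le u(s)-u(r)\le w(s)(s-r)$. So $w$ is non-decreasing, and summing over fine partitions gives $u(s)=u(s_0)+\int_{s_0}^sw$. Since $u(s_0)\ge0$, Fubini's theorem yields $\E u\ge\int w(1-H)$. Now use $y=ws-u$.
\end{proof}

\section{Proofs for Section \ref{sec:screen}}

\begin{proof}[Proof of Theorem \ref{thm:screen}, part 1)]
Take a mechanism feasible in timeline B. Replace each contract $(q,t)$ by $(q,\tilde t)$, where
\[
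\tilde t=\frac{m}{m+M}\,t+\frac{M}{m+M}\,mx.
\]
For every type $\lambda$ and every contract,
\[
U^A_\lambda(q,\tilde t)=\frac{m}{m+M}\Bigl(2(m+M)x-(1+\lambda)(t+Mx)\Bigr)=\frac{m}{m+M}\,U^B_\lambda(q,t).
\]
Hence the new mechanism is IC and IR in timeline A. At the contract of type $\lambda$, IR in timeline B gives $t\le\Gamma^B(\lambda)x\le mx$, so $\tilde t\ge t$. If $\lambda>1$ and $x>0$ then $t<mx$, so $\tilde t>t$ when $M>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:screen}, part 2)]
\emph{Example 1.} Here $m=9$ and $M=1$, so
\[
U^C_\lambda=(10-\lambda)x-t,\qquad U^B_\lambda=(19-\lambda)x-(1+\lambda)t.
\]
The two contracts have $(x,t)=(3,17)$ and $(5,34)$. In timeline C the larger one is weakly preferred exactly when $2(10-\lambda)\ge17$, that is, when $\lambda\le3/2$. Assign it to these types and the smaller one to the rest. Participation utility is then
\[
61-39\lambda>0\quad\text{for }\lambda\le\tfrac32,\qquad
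40-20\lambda\ge0\quad\text{for }\tfrac32<\lambda\le2.
\]
So the mechanism is feasible, and
\[
\Pi^C\ge\frac{17+34}{2}-\frac34\cdot\frac{9+25}{2}=\frac{51}{4}.
\]

For a mechanism feasible in timeline A, apply Lemma \ref{lem} with $s=\Gamma^A(\lambda)=18/(1+\lambda)$, $w=x$ and $y=t$. We have $1-H(s)=\lambda-1$ and $1/h(s)=18/(1+\lambda)^2$. Hence $\E t\le\E[\Psi x]$ with $\Psi=36/(1+\lambda)^2$. Since $cq=\frac34x^2$ and $\Psi x-\frac34x^2\le\Psi^2/3$,
\[
\Pi^A\le\int_1^2\frac{432}{(1+\lambda)^4}\,d\lambda=144\Bigl(\frac18-\frac1{27}\Bigr)=\frac{38}{3}<\frac{51}{4}.
\]

\emph{Example 2.} Here $m=6$ and $M=6(1-\varepsilon)$. In timeline B offer $(x,t)=(2,4)$ and $(6,16)$, which yield profits $3$ and $7$. We have $\Gamma^B\ge2$ everywhere and $\Gamma^B\ge3$ on $J_1$. So all types participate, and those in $J_1$ take the larger contract. Hence $\Pi^B\ge5-2\varepsilon$.

Now take a mechanism feasible in timeline C. Note that $\Gamma^B\le6$ everywhere, and
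\[
\Gamma^B=3+O(\varepsilon)\text{ and }\Gamma^C=2+O(\varepsilon)\text{ on }J_1,\qquad
\Gamma^B=2+O(\varepsilon)\text{ on }J_2.
\]
A contract with $t\le bx$ yields profit at most $bx-x^2/4\le b^2$. By IR this applies to type $\lambda$ with $b=\Gamma^B(\lambda)$. In particular, types outside $J_1\cup J_2$ contribute at most $36\varepsilon$. If no type in $J_2$ participates, total profit is therefore at most $9/2+O(\varepsilon)$.

Otherwise let a participant $\lambda'\in J_2$ have contract $(x',t')$, and consider any participant $\lambda\in J_1$, with contract $(x,t)$. IC gives
\[
\Gamma^C(\lambda')(x-x')\le t-t'\le\Gamma^C(\lambda)(x-x').
\]
As $\Gamma^C(\lambda)>\Gamma^C(\lambda')$, we get $x\ge x'$, and so
\[
t\le\Gamma^B(\lambda')x'+\Gamma^C(\lambda)(x-x')\le(2+O(\varepsilon))x.
\]
We may thus take $b=2+O(\varepsilon)$ on both $J_1$ and $J_2$, and total profit is at most $4+O(\varepsilon)$. The implied constants are absolute, so $\Pi^C\le9/2+O(\varepsilon)<\Pi^B$ for small $\varepsilon$.
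\end{proof}

\section{Proofs for Section \ref{sec:auction}}

\begin{proof}[Proof of Theorem \ref{thm:auction}, part 1)]
Take a mechanism feasible in timeline B. Since $0\le D_i\le Q_i$ and $\Lambda^g\le a$, we have $0\le W_i^B\le aQ_i$. For a report profile $(r,r_{-i})$ define
\[
\tilde q_i(r,r_{-i})=\frac{W_i^B(r)}{aQ_i(r)}\,q_i(r,r_{-i}),\qquad
\tilde t_i(r,r_{-i})=\varphi^{-1}\bigl(\Upsilon_i^B(r)\bigr),
\]
with $0/0=0$. This is a valid allocation because $0\le\tilde q_i\le q_i$. By construction $\widetilde W_i^A=W_i^B$ and $\widetilde\Upsilon_i^A=\Upsilon_i^B$. Every type thus gets the same utility from every report as before, so the new mechanism is feasible in timeline A. By Jensen's inequality $\Upsilon_i^B\ge\E\varphi(t_i)\ge\varphi(T_i)$, and so $\tilde t_i\ge T_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:auction}, part 2)]
For $\tau\in\{A,B\}$ we have $kT_i\le\Upsilon_i^\tau$ and $W_i^\tau\ge0$. By Lemma \ref{lem}, every mechanism feasible in timeline $\tau$ satisfies
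\begin{equation}\label{eq:bound}
k\,\E\sum_it_i\le\sum_i\E\bigl[W_i^\tau(\theta_i)\gamma(\theta_i)^+\bigr].
\end{equation}
For $\tau=A$ the right side is at most $a\,\E\max_i\gamma(\theta_i)^+$. For classical bidders and strictly increasing $\gamma$, the second-price auction with reserve $\min\{\theta:\gamma(\theta)\ge0\}$ is IC and IR and earns $\E\max_i\gamma(\theta_i)^+$ \cite{My}. Multiplying its payments by $a/k$ makes it feasible in timeline A. Hence
\begin{equation}\label{eq:RA}
R^A=\frac ak\,\E\max_i\gamma(\theta_i)^+.
\end{equation}

\emph{Example 3.} Here $a=2$, $k=9/4$, $\Lambda^g=1/5$ and $\gamma(\theta)=2\theta-2$. By \eqref{eq:RA}, $R^A=\frac89\cdot\frac43=\frac{32}{27}$.

In timeline C give the good to the highest report. Charge a bidder who reports $1+z$, whether or not she wins, the amount
\[
t(z)=\tfrac45z+\tfrac35z^2+\tfrac2{15}z^3.
\]
Then $Q_i=z$, $D_i=z(1-z)$ and $\omega_i=0$. So $W_i^C=(4z+z^2)/5$ and $W_i^B=(9z+z^2)/5$. The play utility of type $\theta$ has derivative $(4+2z)(\theta-1-z)/5$ in $z$, which proves IC. IR holds because
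\[
(1+z)\frac{9z+z^2}{5}-\frac94t(z)=\frac{z^2(13-2z)}{20}\ge0\qquad(0\le z\le1).
\]
Revenue is $2\int_0^1t(z)\,dz=19/15>32/27$.

\emph{Example 4.} Here $a=2$, $\Lambda^g=1$, $\gamma(\theta)=2\theta-7$ and $\E\max_i\theta_i=34/5$. By \eqref{eq:RA}, $kR^A=66/5$.

Take a mechanism that is IR in timeline C. Then $kT_i\le(2Q_i-D_i)\theta_i$, and $\theta_i\ge6$ gives
\begin{equation}\label{eq:IR}
k\,\E\sum_it_i\le2\,\E\sum_iq_i\theta_i-6\sum_i\E D_i(\theta_i).
\end{equation}
Put $z_i=\theta_i-\frac{13}2$, $Z=\sum_iz_i$ and $Z_i=Z-z_i$, so that $\theta_i=(\frac{13}2+Z)-Z_i$. Since $\frac{13}2+Z>0$ and $\sum_iq_i\le1$,
\[
\sum_iq_i\theta_i\le\tfrac{13}2+Z-\sum_iq_iZ_i.
\]
Fix $\theta_i$, and let primes refer to an independent draw of the other three types. The variable $Z_i$ has mean zero, and $|Z_i-Z_i'|\le3$. Therefore
\[
-\E[q_iZ_i\mid\theta_i]=-\tfrac12\E\bigl[(q_i-q_i')(Z_i-Z_i')\mid\theta_i\bigr]\le3D_i(\theta_i).
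\]
It follows that $\E\sum_iq_i\theta_i\le\frac{13}2+3\sum_i\E D_i(\theta_i)$. Inserting this in \eqref{eq:IR} gives $kR^C\le13<66/5$.
\end{proof}

\paragraph{Remark (strict dominance).} Under (A) and (A2) we have $R^A>R^B$. By \eqref{eq:bound} and \eqref{eq:RA}, a mechanism feasible in timeline B with revenue $R$ satisfies
\[
k(R^A-R)\ge a\,\E\Bigl[\max_i\gamma(\theta_i)^+-\sum_iq_i\gamma(\theta_i)^+\Bigr]+\Lambda^g\,\E\bigl[D_1(\theta_1)\gamma(\theta_1)^+\bigr].
\]
Both integrands are non-negative. If $R\to R^A$ along a sequence of mechanisms, both tend to zero almost surely along a subsequence. Consider the event $\gamma(\theta_1)>0$, which has positive probability because $\gamma(\bar\theta)=\bar\theta>0$. On it, the first limit forces $q_1$ to converge almost surely to the indicator that $\theta_1$ is the highest type. By bounded convergence, $D_1(\theta_1)\to F(\theta_1)^{N-1}(1-F(\theta_1)^{N-1})>0$ almost surely on this event. This contradicts the second limit.

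\end{document}
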